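# A Sharp Stability Threshold for Averaging Gradient Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian federated learning algorithm RFedAGS averages sums of transported local gradients, called gradient streams, instead of local models. Its analysis assumes that the iterates stay in a compact set. This paper asks how far the server can safely follow a stream, and answers the question for Fréchet means on symmetric spaces of nonpositive curvature. Take $K$ local steps of size $\alpha$, a global step size $\varpi$, normalized weights, and parallel transport. We show that the iterates are bounded, for all mini-batches and participation patterns, if
$$\varpi\big(1-(1-\alpha)^K\big)<2(1-\alpha)^{K-1}.$$
The threshold is sharp on every such space that is not flat. Beyond it, the iterates can diverge geometrically, even with exact gradients and identical agents. For $\varpi=1$ and small $\alpha$, the transition is at $\alpha K\approx\log 3$, whereas model averaging is stable for every $K$. With sampled gradients in hyperbolic space, every isometric transport and every choice of global step sizes needs at least about $(e^{\alpha(K-1)}-1)\log r$ rounds to return from distance $r$. A damped transport removes the instability, and the critical damping exponent is $1/2$.

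## 1 Introduction

In federated learning (FL), agents train on their own data and a server combines the results. When the parameter lies on a manifold, there are several reasonable ways to combine them. Li and Ma [LM22] average the logarithms of the local models. Huang, Huang, Jawanpuria, and Mishra [HHJM24] instead transport every local gradient back to the server's iterate and average the resulting sums. Their algorithm is called RFedAGS. Both methods reduce to FedAvg [MMRHA17] in Euclidean space.

This paper compares them on the federated Fréchet mean problem
$$
\min_{x\in\mathcal M}F(x):=\frac1N\sum_{j=1}^N f_j(x),\qquad f_j(x)=\frac12\,\mathbb E_{z\sim\mathcal D_j}\big[\operatorname{dist}^2(x,z)\big],\tag{1.1}
$$
where $\mathcal M$ is a symmetric Hadamard manifold. The main examples are the hyperbolic space $\mathbb H^d$ and the manifold $\mathcal S_{++}^n$ of symmetric positive definite (SPD) matrices. Squared-distance objectives on these spaces make up two of the three main experiments in [HHJM24].

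A gradient stream is a direction assembled from many tangent spaces, and the server follows it along a single geodesic. We ask:

> *For how long does that geodesic keep heading toward the data?*

The answer determines whether the iterates remain bounded, which [HHJM24, Assumption 3.2] takes as a hypothesis.

**Related works.** In Euclidean space, deterministic FedAvg with a suitable local step size converges to a fixed point on smooth strongly convex problems for any number of local steps; see, e.g., [MDDSM25]. Riemannian analyses with several local steps assume a bounded region [LM22, HHJM24] or a compact manifold [ZHSJ24, PBGMB26].

For a single agent, boundedness assumptions are avoided in [Stu03, DJMS21]. Step sizes for the Fréchet mean are studied in [ATV13], and the stability of implicit steps in hyperbolic space in [SF26]. None of these involves a stream.

Our lower bounds use the exponential sensitivity of hyperbolic geodesics to their initial direction. That idea also underlies the oracle lower bounds of [HM21, CB22]. Here, however, the objective is easy, and the error in direction is created by the aggregation. We know of no earlier stability threshold for gradient streams. Table 1 summarizes the results.

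*Table 1. Problem (1.1) with normalized weights and $q=1-\alpha$. The last column is the best guaranteed contraction factor per round far from the data, optimized over $\varpi$. The first row is elementary, and the others are proved here.*

| Aggregation | Bounded if $\varpi(1-q^K)$ is below | Stable for all $K$ at $\varpi=1$ | Best factor |
|---|---|---|---|
| Euclidean FedAvg | $2$ | yes | $0$ |
| Tangent mean | $2$ | yes | $0$ |
| Streams, parallel transport | $2q^{K-1}$ | no | $1-q^{K-1}$ |
| Streams, damping exponent $\gamma$ | $2\gamma+2(1-\gamma)q^{K-1}$ | iff $\gamma\ge\frac12$ | $(1-\gamma)(1-q^{K-1})$ |

**Challenges.** At distance $r$ from the data, the server takes a step of length proportional to $r$. Its destination depends on components of the stream that are exponentially small in $r$, which smoothness estimates cannot resolve. On the SPD manifold, these components decay at many different rates, and flat directions do not decay at all. For the lower bound, one must also exclude cancellation between agents.

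**Contributions.**

1. We prove a pathwise one-round inequality on every symmetric Hadamard manifold. It gives bounded iterates below an explicit threshold, for arbitrary heterogeneity, sampling, and participation.
2. We deduce that RFedAGS, with decaying steps and estimated participation probabilities, converges almost surely to the solution of (1.1). Neither Assumption 3.2 nor Assumption 3.8 of [HHJM24] is needed.
3. We show that the threshold is sharp. In hyperbolic space, divergence occurs for all finite datasets with at least two distinct points per agent, from distant initial points in almost every direction.
4. We find the number of rounds needed with optimal global step sizes, and the damping needed for stability at every $K$.

**Notations.** We write $\mathrm{Log}_x=\mathrm{Exp}_x^{-1}$, and $\mathrm P_{y\to x}$ for parallel transport along the geodesic. The closed ball of radius $D$ about $o$ is $\mathbb B(o,D)$. Matrix norms are Frobenius norms. The constant $C$ may change from line to line.

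## 2 Gradient Streams and Their Reach

Geometric background is collected in Appendix A.

**The two aggregations.** In round $t$, agent $j$ starts from $x_{t,0}^j=x_t$ and computes, for $k=0,\dots,K-1$,
$$
x_{t,k+1}^j=\mathrm{Exp}_{x_{t,k}^j}\!\big(-\alpha_t\,g_{t,k}^j(x_{t,k}^j)\big),\qquad g_{t,k}^j(y)=-\int\mathrm{Log}_yz\,\mathrm d\nu_{t,k}^j(z).
$$
Here $\nu_{t,k}^j$ is either $\mathcal D_j$ (exact gradients) or the empirical measure of a fresh i.i.d. mini-batch. Given a vector transport $\mathcal T$ and weights $\lambda_t^j\ge0$, RFedAGS sets
$$
x_{t+1}=\mathrm{Exp}_{x_t}\Big(-\varpi\alpha_t\sum_j\lambda_t^j\zeta_t^j\Big),\qquad \zeta_t^j=\sum_{k=0}^{K-1}\mathcal T_{x_{t,k}^j\to x_t}\,g_{t,k}^j(x_{t,k}^j).\tag{AGS}
$$
The tangent mean, with a global step size added, is
$$
x_{t+1}=\mathrm{Exp}_{x_t}\Big(\varpi\sum_j\lambda_t^j\,\mathrm{Log}_{x_t}x_{t,K}^j\Big).\tag{TM}
$$

Agents outside the participating set $\mathcal S_t$ have weight zero. For the others, [HHJM24] considers the weights $1/|\mathcal S_t|$, $1/(Np_j)$, and $1/(N\hat p_t^j)$. Here $p_j$ is the participation probability of agent $j$, and $\hat p_t^j$ is its participation frequency over rounds $1,\dots,t$. We call the weights *normalized* if they sum to one.

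**Damped transports.** For $v\in\mathrm T_x\mathcal M$, let $J_v\succeq0$ be the negative of the Jacobi operator $R(\cdot,v)v$. For $\gamma\in[0,1]$ and $y=\mathrm{Exp}_xv$, define
$$
\mathcal T^\gamma_{y\to x}=\phi_\gamma\big(J_v^{1/2}\big)\,\mathrm P_{y\to x},\qquad \phi_\gamma(s)=\Big(\frac{s}{\sinh s}\Big)^{\gamma}.
$$
Thus $\mathcal T^0$ is parallel transport and $\mathcal T^1$ is the differential of $\mathrm{Log}_x$. In $\mathbb H^d$, the damping multiplies the component orthogonal to $v$ by $\phi_\gamma(\|v\|)$. Each $\mathcal T^\gamma$ is continuous and nonexpansive, so it is admissible in [HHJM24]. Unless stated otherwise, (AGS) uses $\mathcal T^\gamma$.

**Stride and reach.** Define
$$
\ell_t=\varpi\big(1-(1-\alpha_t)^K\big)\sum_j\lambda_t^j,\qquad w_t=\gamma+(1-\gamma)(1-\alpha_t)^{K-1},
$$
$$
\Lambda_t=\max\{1-\ell_t,\;1+\ell_t-2w_t\}.
$$
For (TM), put $w_t=1$. We drop the index $t$ from quantities that are constant.

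The *stride* $\ell_t$ is approximately the length of the server's step, divided by its distance $r$ from the data. The *reach* $w_t$ will turn out to be the fraction of that distance over which the server's geodesic approaches the data.

The intuition for $\gamma=0$ is as follows. The last local gradient is computed at distance about $wr$ from the data, which then subtend an angle of about $e^{-wr}$. Parallel transport carries an angular error of this size back to the server without shrinking it. A geodesic with this error approaches the data for a length $wr$ and then recedes. Its final distance is about $(1-w)r+|\ell-w|r=\Lambda r$.

## 3 Stability Analysis

The proofs of the results in this section are given in Appendix B.

### 3.1 Assumptions

**Assumption 3.1.** The manifold $\mathcal M$ is a simply connected Riemannian symmetric space of nonpositive curvature. Every $\mathcal D_j$ is supported in $\mathbb B(o,D)$. The local step sizes satisfy $0<\alpha_t\le\bar\alpha<1$.

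We write $r_t=\operatorname{dist}(x_t,o)$. The next assumption covers full participation. It also covers independent Bernoulli participation with weights $1/|\mathcal S_t|$ or $1/(Np_j)$.

**Assumption 3.2.** The step size $\alpha_t=\alpha$ is fixed. The weight vectors $\lambda_t$ are i.i.d., take finitely many values, and are independent of the mini-batches.

The last assumption is used only for lower bounds.

**Assumption 3.3.** We have $\mathcal M=\mathbb H^d$ with $d\ge2$, $K\ge2$, and $\gamma<1$. One of the following holds.

- **(E)** Gradients are exact, and each $\mathcal D_j$ has finite support containing at least two points.
- **(S)** Gradients are sampled with a fixed batch size $B$, and each $\mathcal D_j$ has a bounded density with respect to volume.

In the lower bounds, $x_1=\mathrm{Exp}_o(r_1\theta)$ and $r_1\to\infty$, with everything else fixed. The unit vector $\theta$ belongs to a set $\Omega$. In case (S), $\Omega$ is the whole unit sphere. In case (E), it is an open subset of full measure, constructed in Lemma B.5.

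### 3.2 Stability properties

**Theorem 3.1.** Let Assumption 3.1 hold, and put $\eta_t=D+\log(3+r_t)$. There is a constant $C$, depending only on $\mathcal M$, $K$, and $\bar\alpha$, such that every realization of (AGS) or (TM) satisfies
$$
r_{t+1}\le\Lambda_tr_t+C\ell_t\eta_t,\qquad \operatorname{dist}(x_{t,k}^j,o)\le(1-\alpha_t)^kr_t+C\eta_t.\tag{3.1}
$$
Consequently, for each $\epsilon\in(0,1]$ there is a radius $R=C_\epsilon(1+D)$ such that every round with $\ell_t\le(2-\epsilon)w_t$ satisfies
$$
r_{t+1}-R\le\Big(1-\frac{\epsilon\ell_t}{4}\Big)(r_t-R).\tag{3.2}
$$
If this condition holds in all rounds, then all outer and inner iterates lie in a deterministic compact ball.

**Remark 3.1.** The threshold does not depend on the dimension, the magnitude of the curvature, or the heterogeneity. The boundedness conclusion also holds for losses $\varphi(\operatorname{dist}(x,z))$ with $0\le\varphi'(s)\le s$, such as the Huber loss; see Appendix B.2.

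Decaying step sizes eventually fall below the threshold, which leads to global convergence.

**Theorem 3.2.** Let Assumption 3.1 hold, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Suppose that agent $j$ participates with probability $p_j>0$, independently across rounds and independently of the mini-batches. Run (AGS) with the weights $1/(N\hat p_t^j)$. Then, for all $x_1$, $K$, $\varpi>0$, and $\gamma\in[0,1]$, the iterates converge almost surely to the minimizer of (1.1).

### 3.3 Sharpness of the threshold

With fixed steps and random participation, stability is decided by the sign of one number.

**Theorem 3.3.** Let Assumptions 3.1 and 3.2 hold, and put $\chi=\mathbb E[\log\Lambda_1]$.

1. If $\chi<0$, then $\{r_t\}$ is bounded in probability for every $x_1$.
2. Suppose that $\chi>0$, Assumption 3.3 holds, and $\theta\in\Omega$. Then, with probability tending to one as $r_1\to\infty$, the iterates of (AGS) satisfy
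$$
\frac{r_1}2\prod_{s<t}\Lambda_s\le r_t\le2r_1\prod_{s<t}\Lambda_s\quad\text{for all }t,\qquad \lim_{t\to\infty}\frac{\log r_t}{t}=\chi.\tag{3.3}
$$

In case (E) with full participation, there is no randomness, and (3.3) holds for all sufficiently large $r_1$.

**Corollary 3.1.** Let Assumption 3.1 hold, with $\mathcal M$ not flat. Run (AGS) with normalized weights and fixed step sizes.

1. If $\ell<2w$, every run is bounded.
2. If $\ell>2w$, $K\ge2$, and $\gamma<1$, some run with identical agents, two data points, and exact gradients diverges geometrically.
3. For $\varpi=1$, all runs are bounded for all $\alpha\in(0,1)$ and all $K$ if and only if $\gamma\ge1/2$.

A smaller global step size restores stability, but it cannot restore speed. Another isometric transport does not help either.

**Theorem 3.4.** Let Assumptions 3.1 and 3.3 hold, with fixed $\alpha$, $\lambda_t^j=1/N$, and $\theta\in\Omega$. Let $R$ be the radius in Theorem 3.1 for $\epsilon=1$. Let $T$ be the number of rounds that (AGS) takes to enter $\mathbb B(o,2R)$, and put
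$$
T_*=\frac{\log r_1}{-\log(1-w)}.
$$

1. If $\varpi$ is chosen so that $\ell=w$, then $T\le(1+o(1))T_*$.
2. Let the server choose any global step size in each round, after seeing the streams. For every $\delta>0$, we have $T\ge(1-\delta)T_*$ with probability tending to one.
3. In case (S), Item 2 holds for every vector transport that satisfies, for some constant $\Upsilon$,
$$
\Upsilon^{-1}e^{-\gamma\operatorname{dist}(x,y)}\|\xi\|\le\|\mathcal T_{y\to x}\xi\|\le\Upsilon\|\xi\|.\tag{3.4}
$$

**Remark 3.2.** Every isometric transport satisfies (3.4) with $\gamma=0$. In that case
$$
T_*\ge\frac{1-w}{w}\log r_1\ge\big(e^{\alpha(K-1)}-1\big)\log r_1.
$$
In contrast, (3.1) shows that (TM), and (AGS) with $\gamma=1$, need at most $(1+o(1))\log r_1/(\alpha K)$ rounds at $\varpi=1$. Local training speeds up these two methods, while it slows down isometric streams exponentially in $\alpha K$.

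## 4 Examples

The following examples evaluate the formulas above for parallel transport, normalized weights, and $\varpi=1$. The stability condition then reads
$$
(3-\alpha)(1-\alpha)^{K-1}>1.
$$

**Two local steps.** For $K=2$, the threshold is $\alpha=2-\sqrt2$. Take $\alpha=3/4$, and let all agents hold the same two points of $\mathbb H^2$. From a distant point with direction in $\Omega$, every agent arrives at the same model, at distance about $r/16$ from the data. The server moves to distance about $23r/16$.

**Small local steps.** As $\alpha\to0$, the threshold approaches $\alpha K=\log3$. The factor $\Lambda$ approaches $\max\{e^{-\alpha K},\,2-3e^{-\alpha K}\}$, whose minimum is $1/2$.

**SPD means.** The SPD experiment of [HHJM24] uses $K=5$ and, in our normalization, $\alpha=0.02$. At this step size, all runs are bounded for $K\le55$, and divergent instances exist for every $K\ge56$.

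## 5 Conclusions

A gradient stream points toward the data only over a fraction $w$ of the distance, and the server is stable when its stride is below $2w$. This does not contradict the theorems of [HHJM24], which are conditional on bounded iterates. For Fréchet means, it determines when that condition can be guaranteed. It also shows that isometry, usually a desirable property of a transport, is what causes the instability.

Our results use the exponential mapping as the retraction. The additive constants grow with $K$ and the dimension, and the lower bounds are asymptotic in the initial distance. The critical case $\chi=0$ and general geodesically convex objectives are not treated.

## References

[ATV13] B. Afsari, R. Tron, and R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.*, 51, 2013.

[BD90] J. Barlow and J. Demmel. Computing accurate eigensystems of scaled diagonally dominant matrices. *SIAM J. Numer. Anal.*, 27, 1990.

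[BH99] M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[CB22] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

[CT73] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

[DJMS21] A. Durmus, P. Jiménez, É. Moulines, and S. Said. On Riemannian stochastic approximation schemes with fixed step-size. arXiv:2102.07586.

[Ebe96] P. Eberlein. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.

[Hel78] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[HHJM24] Z. Huang, W. Huang, P. Jawanpuria, and B. Mishra. Riemannian federated learning via averaging gradient streams. arXiv:2409.07223.

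[HM21] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.

[Kes73] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

[LM22] J. Li and S. Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668.

[MDDSM25] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.

[MMRHA17] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[PBGMB26] T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, and A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712.

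[SF26] A stability frontier for implicit Riemannian SGD in hyperbolic space. arXiv:2612.08072.

[Stu03] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

[ZHSJ24] J. Zhang, J. Hu, A. M.-C. So, and M. Johansson. Nonconvex federated learning on compact smooth submanifolds with heterogeneous data. arXiv:2406.08465.

# Appendix

## A Preliminaries on Symmetric Hadamard Manifolds

We use the following standard facts [BH99, Ebe96, Hel78]. Geodesics have constant, but not necessarily unit, speed.

**(P1)** The map $\mathrm{Log}_x$ is $1$-Lipschitz. The distance between two geodesics is a convex function of time. The function $\frac12\operatorname{dist}^2(\cdot,z)$ is smooth and $1$-strongly geodesically convex, with gradient $-\mathrm{Log}_xz$ at $x$.

**(P2)** Geodesic reflections are isometries. Hence, if two geodesics meet at time $\tau_0$, their distance at time $\tau$ is a nondecreasing function of $|\tau-\tau_0|$.

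**(P3)** On $\mathcal S_{++}^n$, the distance is $\|\log(Y^{-1/2}ZY^{-1/2})\|$. Invertible matrices act isometrically by $G\cdot Z=GZG^T$. Geodesics from $I$ have the form $e^{\tau S}$ with $S$ symmetric. Parallel transport from $Y$ to $I$ is the differential of the action of $Y^{-1/2}$. If $V=\operatorname{diag}(v_i)$, then $J_V$ at $I$ multiplies the $(i,j)$ entry by $(v_i-v_j)^2/4$.

**(P4)** After its irreducible factors are rescaled, $\mathcal M$ is isometric to a complete totally geodesic submanifold of some $\mathcal S_{++}^n$. If $\mathcal M$ is not flat, it contains a totally geodesic plane of constant negative curvature. Rescaling factors does not change the connection, so it does not change (AGS) or (TM). Both algorithms restrict to complete totally geodesic submanifolds containing the data and $x_1$.

**(P5)** Write $\mathbb H^d=\{(u,\rho)\in\mathbb R^{d-1}\times\mathbb R\}$, with metric $e^{-2\rho}|\mathrm du|^2+\mathrm d\rho^2$. Express tangent vectors by their horizontal and vertical parts in the orthonormal frame $(e^\rho\partial_u,\partial_\rho)$. The distance $L$ between $(u,\rho)$ and $(u',\rho')$ satisfies
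$$
\cosh L=\cosh(\rho-\rho')+\tfrac12|u-u'|^2e^{-\rho-\rho'}.\tag{A.1}
$$
The unit vector $(\xi,\kappa)$ at the first point that is directed toward the second satisfies
$$
e^{\rho-\rho'}=\cosh L-\kappa\sinh L,\qquad u'-u=e^{\rho'}\xi\sinh L.\tag{A.2}
$$

## B Proofs of Theorems in Section 3

When a single round is considered, we omit $t$ and write
$$
q_k=(1-\alpha)^k,\qquad s_k=1-q_k,\qquad w_{(k)}=q_k+\gamma s_k.
$$
Then $w=w_{(K-1)}\le w_{(k)}\le1$ for $k<K$.

### B.1 Supporting lemmas

The first lemma expresses closeness to a distant point by convex conditions on the logarithm. Part (a) is an eigenvector estimate of the kind known for graded matrices [BD90]. Part (b) uses conjugation by exponential weights, as in [CT73].

**Lemma B.1.** Let $H=\operatorname{diag}(h_i)$ and $\eta\ge\log(3+\|H\|)$. Let $\mathcal C(H,\eta)$ be the convex set of symmetric matrices $S$ satisfying
$$
\|S-H\|\le\eta,\qquad |S_{ij}|\le e^{\eta-|h_i-h_j|/2}\quad(i\ne j).
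$$
The following statements hold with $C$ depending only on $n$.

(a) If $\operatorname{dist}(e^S,e^H)\le\eta$, then $S\in\mathcal C(H,C\eta)$.

(b) If $S_1,\dots,S_m\in\mathcal C(H,\eta)$, $\tau_i\ge0$, and $\bar\tau=\sum_i\tau_i\le1$, then
$$
\operatorname{dist}\big((e^{\tau_1S_1/2}\cdots e^{\tau_mS_m/2})\cdot I,\;e^{\bar\tau H}\big)\le C\eta.
$$

(c) If $\bar S$ is an average of matrices $S$ with $\operatorname{dist}(e^S,e^H)\le\eta$, then $\operatorname{dist}(e^{\bar S},e^H)\le C\eta$.

*Proof.* Arrange that $h_1\ge\dots\ge h_n$, and note that $\eta\ge1$.

(a) By (P1), $\|S-H\|\le\eta$. Write $S=Q\Delta Q^T$, with $Q$ orthogonal and the eigenvalues in decreasing order. The Hoffman–Wielandt inequality gives $\|\Delta-H\|\le\eta$. Hence $\operatorname{dist}(Q\cdot e^H,e^H)\le2\eta$.

It follows that the singular values of $e^{-H/2}Qe^{H/2}$ lie in $[e^{-\eta},e^\eta]$. Bounding the entries of this matrix and of its inverse gives
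$$
|Q_{ij}|\le e^{\eta-|h_i-h_j|/2}.
$$
Therefore
$$
|S_{ij}|\le\sum_l|Q_{il}|\,|\Delta_{ll}|\,|Q_{jl}|\le n(\|H\|+\eta)\,e^{2\eta-|h_i-h_j|/2}\le e^{C\eta-|h_i-h_j|/2}.
$$

(b) Define a diagonal matrix $\tilde H$ by shrinking the gaps of $H$:
$$
\tilde h_1=h_1,\qquad \tilde h_i-\tilde h_{i+1}=\max\{h_i-h_{i+1}-2\eta,\,0\}.
$$
Then $|\tilde h_i-h_i|\le2n\eta$. For $i\ne j$, either $\tilde h_i=\tilde h_j$ or $|\tilde h_i-\tilde h_j|\le|h_i-h_j|-2\eta$.

Let $S\in\mathcal C(H,\eta)$ and $\tau\in[0,1]$. The off-diagonal entries of $e^{-\tau\tilde H/2}(S-\tilde H)e^{\tau\tilde H/2}$ are bounded by $\eta$ in the first case and by $1$ in the second. Its diagonal entries are bounded by $(2n+1)\eta$. Its norm is thus at most $C\eta$.

Solve $G'=\frac12S(\tau)G$ with $G(0)=I$, where $S(\tau)$ takes the values $S_m,\dots,S_1$ for durations $\tau_m,\dots,\tau_1$. Then $G(\bar\tau)$ is the product in the statement. The matrix $M=e^{-\tau\tilde H/2}G$ satisfies
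$$
M'=\tfrac12e^{-\tau\tilde H/2}\big(S(\tau)-\tilde H\big)e^{\tau\tilde H/2}M.
$$
Grönwall's inequality bounds both $M$ and $M^{-1}$ by $e^{C\eta}$. Hence
$$
\operatorname{dist}\big(G(\bar\tau)\cdot I,\,e^{\bar\tau\tilde H}\big)=\operatorname{dist}\big(M(\bar\tau)\cdot I,\,I\big)\le C\eta.
$$
Finally, $\operatorname{dist}(e^{\bar\tau\tilde H},e^{\bar\tau H})=\bar\tau\|\tilde H-H\|\le C\eta$.

(c) Apply (a), the convexity of $\mathcal C(H,C\eta)$, and (b) with $m=1$. ∎

By an orthogonal change of basis, the lemma applies to any symmetric $H$.

The next lemma concerns the geodesic from the server through a local iterate. If its extension passes near the data, the same is true after one more local step.

**Lemma B.2.** Let $A,S$ be symmetric, $0\le s<s'\le1$, and $\eta\ge\log(3+\|A\|)$. Suppose that $\operatorname{dist}(e^{(1-s)S},e^{(1-s)A})\le\eta$. Define the symmetric matrix $A'$ by
$$
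e^{s'A'}=e^{sA/2}\,e^{(s'-s)S}\,e^{sA/2}.
$$
Then $\operatorname{dist}(e^{A'},e^A)\le C\eta$, with $C$ depending only on $n$.

*Proof.* Consider the geodesics
$$
c_1(\tau)=e^{\tau A},\qquad c_2(\tau)=e^{sA/2}\cdot e^{(\tau-s)S},\qquad c_3(\tau)=e^{\tau A'},
$$
and put $d_{ij}(\tau)=\operatorname{dist}(c_i(\tau),c_j(\tau))$. The functions $d_{12}$, $d_{23}$, and $d_{13}$ vanish at $s$, $s'$, and $0$, respectively. By (P2), each is symmetric about that point.

The hypothesis says that $d_{12}(1)\le\eta$, so $d_{12}\le\eta$ on $[2s-1,1]$. For $\tau\in[s',1]$, both $\tau$ and $2s'-\tau$ belong to this interval. Therefore
$$
d_{13}(\tau)\le\eta+d_{23}(\tau)=\eta+d_{23}(2s'-\tau)\le2\eta+d_{13}(|\tau-2s'|).\tag{B.1}
$$

Let $m\ge0$ be the largest integer with $2ms'\le1-s$. We have
$$
c_3(2ms')=\big(e^{sA/2}e^{(s'-s)S}e^{sA/2}\big)^m\cdot I.
$$
Apply Lemma B.1(a) and (b) with $H=(1-s)A$ and generators $(1-s)A$ and $(1-s)S$. The total duration is $2ms'/(1-s)\le1$, so $d_{13}(2ms')\le C\eta$. In addition, $d_{13}(s')=d_{12}(s')\le\eta$.

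Thus $d_{13}\le C\eta$ on $[0,b]$, where $b=\max\{2ms',s'\}$. Each use of (B.1) extends this interval by $2s'$, up to the endpoint $1$, and adds $2\eta$ to the bound. Since $1-b<s+2s'\le3s'$, two uses suffice. ∎

**Lemma B.3.** Let Assumption 3.1 hold. Put $c(\tau)=\mathrm{Exp}_x(\tau\,\mathrm{Log}_xo)$ and $\eta=D+\log(3+r)$. Then
$$
\operatorname{dist}\big(x_k^j,c(s_k)\big)\le C\eta\qquad(0\le k\le K).\tag{B.2}
$$
If $\ell>0$, write the next iterate of (AGS) or (TM) as $\mathrm{Exp}_x(\ell U)$. Then
$$
\operatorname{dist}\big(\mathrm{Exp}_x(wU),c(w)\big)\le C\eta,\qquad \big|\|U\|-r\big|\le C\eta.\tag{B.3}
$$
The constant depends only on $\mathcal M$, $K$, and $\bar\alpha$.

*Proof.* The second inequality in (B.3) follows from the first, since $w\ge(1-\bar\alpha)^{K-1}$. Rescaling the factors of $\mathcal M$ changes only the constants in the other two assertions. By (P3) and (P4), we may therefore assume that $\mathcal M=\mathcal S_{++}^n$, $x=I$, and $o=e^H$.

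Fix an agent, with local iterates $Y_k$. Put $A_0=H$ and $A_k=s_k^{-1}\log Y_k$ for $k\ge1$. Define $S_k$ by
$$
q_kS_k=\int\log\big(Y_k^{-1/2}\cdot Z\big)\,\mathrm d\nu_k(Z).
$$
Then $-q_kS_k$ is the parallel transport of the $k$-th gradient to $I$. Since $s_{k+1}-s_k=\alpha q_k$,
$$
Y_{k+1}=e^{s_kA_k/2}\,e^{(s_{k+1}-s_k)S_k}\,e^{s_kA_k/2}.
$$

We claim that $\operatorname{dist}(e^{A_k},o)\le C\eta$ for $k\le K$. This is clear for $k=0$. Suppose that it holds for $k$. Then $\log(3+\|A_k\|)\le C\eta$. Moreover, each $Y_k^{-1/2}\cdot Z$ is within $C\eta$ of $Y_k^{-1/2}\cdot e^{A_k}=e^{q_kA_k}$. Lemma B.1(c) yields
$$
\operatorname{dist}(e^{q_kS_k},e^{q_kA_k})\le C\eta.\tag{B.4}
$$
Lemma B.2 now gives the claim for $k+1$. The constant is enlarged only $K$ times.

The claim and (P1) imply (B.2). For (TM), $U$ is a convex combination of the agents' matrices $A_K$, so Lemma B.1(c) gives (B.3) with $w=1$.

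For (AGS), work in a basis in which $A_k=\operatorname{diag}(a_i)$. The transported gradient is $-q_k\hat S_k$, where
$$
(\hat S_k)_{ij}=\phi_\gamma\big(s_k|a_i-a_j|/2\big)\,(S_k)_{ij}.
$$
We have $\phi_\gamma(0)=1$ and $0<\phi_\gamma(s)\le\min\{1,(1+2s)e^{-\gamma s}\}$. Using (B.4), Lemma B.1(a), and $q_k\ge(1-\bar\alpha)^K$, we obtain
$$
\|\hat S_k-A_k\|\le C\eta,\qquad |(\hat S_k)_{ij}|\le e^{C\eta-w_{(k)}|a_i-a_j|/2}\quad(i\ne j).
$$
Lemma B.1(b) gives $\operatorname{dist}(e^{w_{(k)}\hat S_k},e^{w_{(k)}A_k})\le C\eta$. Since $w\le w_{(k)}\le1$, the claim and (P1) then give
$$
\operatorname{dist}(e^{w\hat S_k},e^{wH})\le C\eta.
$$
Finally, $-\alpha\zeta=\sum_{k<K}\alpha q_k\hat S_k$ and $\sum_{k<K}\alpha q_k=s_K$. Hence $U$ is a convex combination of the matrices $\hat S_k$ of all agents. Lemma B.1(c), applied with $wH$, completes the proof. ∎

### B.2 Proof of Theorem 3.1

The case $\ell=0$ is immediate. If $0<\ell\le w$, then (B.3) and (P1) give
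$$
\operatorname{dist}\big(\mathrm{Exp}_x(\ell U),o\big)\le\frac{\ell}{w}C\eta+(1-\ell)r.
$$
If $\ell>w$, the triangle inequality gives
$$
\operatorname{dist}\big(\mathrm{Exp}_x(\ell U),o\big)\le(\ell-w)(r+C\eta)+C\eta+(1-w)r.
$$
Since $w$ is bounded below, these estimates and (B.2) prove (3.1).

If $\ell\le(2-\epsilon)w$, then $1-\Lambda=\min\{\ell,2w-\ell\}\ge\epsilon\ell/2$. Choose $R=C_\epsilon(1+D)$ so that
$$
C\big(D+\log(3+r)\big)\le\frac\epsilon4(r+R)\quad\text{for all }r\ge0.
$$
Substitution in (3.1) gives (3.2). As $\epsilon\ell/4\le1$, we obtain $r_t\le\max\{r_1,R\}$ when the condition holds in every round. The second inequality in (3.1) then bounds the inner iterates. ∎

For the losses in Remark 3.1, the $k$-th gradient has the same form, with a measure of mass $m_k\le1$ in place of $\nu_k$. The corresponding step is a step of size $m_k\alpha$ for a probability measure, and steps with $m_k=0$ can be omitted. The proof of Lemma B.3 applies to each agent with $q_k$ replaced by $\prod_{i<k}(1-m_i\alpha)\ge q_k$. This can only increase $w_{(k)}$ and decrease $s_K$. Hence (3.2) holds with $\ell_t$ replaced by a number in $[0,\ell_t]$, which suffices for boundedness.

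### B.3 Proof of Theorem 3.2

Almost surely, $\hat p_t^j\to p_j$ for every $j$. Thus $\ell_t\to0$, while $w_t\to1$. Theorem 3.1 is pathwise, so (3.2) holds from some random round onward. All iterates are therefore almost surely bounded.

Let absent agents also draw mini-batches, and define
$$
G_t=\frac1{NK}\sum_{j\in\mathcal S_t}\frac1{p_j}\sum_{k<K}g_{t,k}^j(x_t).
$$
Its conditional mean given the past is $\operatorname{grad}F(x_t)$. Along a bounded path, the inner iterates are within $O(\alpha_t)$ of $x_t$. Uniform continuity on compact sets, together with $\hat p_t^j\to p_j$, gives
$$
\Big\|\frac1K\sum_j\lambda_t^j\zeta_t^j-G_t\Big\|\to0.
$$

Let $x^*$ minimize $F$. Put $a_t=\varpi K\alpha_t$ and $V_t=\frac12\operatorname{dist}^2(x_t,x^*)$. Strong convexity gives $\langle\operatorname{grad}F(x_t),\mathrm{Log}_{x_t}x^*\rangle\le-V_t$. Taylor's formula therefore yields, almost surely,
$$
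V_{t+1}\le(1-a_t)V_t+a_t\xi_t+o(a_t),\qquad \xi_t=\langle G_t-\operatorname{grad}F(x_t),\mathrm{Log}_{x_t}x^*\rangle.
$$
The $\xi_t$ are martingale differences with $|\xi_t|\le C(1+r_t)^2$. The martingale $\sum_ta_t\xi_t$ has almost surely finite predictable quadratic variation, so it converges.

Its tail $E_t=\sum_{s\ge t}a_s\xi_s$ tends to zero, and
$$
V_{t+1}+E_{t+1}\le(1-a_t)(V_t+E_t)+o(a_t).
$$
Since $\sum_ta_t=\infty$, it follows that $\limsup_t(V_t+E_t)\le0$. Hence $V_t\to0$. ∎

### B.4 The angle of a stream

Throughout this subsection, Assumption 3.3 holds and $\alpha$ is fixed. In particular, $w<1$. Constants may now depend on all the fixed parameters.

Let $\psi$ be the angle between $-\sum_j\lambda^j\zeta^j$ and $\mathrm{Log}_xo$, with $\psi=0$ if the former vanishes. We aim to prove that
$$
\sin\psi\ge r^{-C}e^{-wr}.\tag{B.5}
$$

For $x=\mathrm{Exp}_o(r\theta)$, choose the coordinates of (P5) so that $o=(0,0)$ and $x=(0,r)$. They depend only on $\theta$, up to an orthogonal transformation of $u$. Write a data point as $z=(v,a)$. Both coordinates are bounded, uniformly in $\theta$. Set
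$$
\bar a_j=\mathbb E_{\mathcal D_j}[a],\qquad c_j=\operatorname{Cov}_{\mathcal D_j}(a,v),\qquad \Gamma_\lambda(\theta)=\sum_j\lambda^je^{-(1-w)\bar a_j}c_j.
$$
The norm $|\Gamma_\lambda(\theta)|$ is well defined and continuous in $\theta$.

**Lemma B.4.** In case (E), the horizontal part of $\sum_j\lambda^j\zeta^j$ equals
$$
2\alpha\,(2s_{K-1}r)^\gamma e^{-wr}\big(\Gamma_\lambda(\theta)+o(1)\big)
$$
as $r\to\infty$, uniformly in $\theta$. Consequently, (B.5) holds for large $r$, uniformly on compact sets of directions where $\Gamma_\lambda\ne0$.

*Proof.* Let $\mathcal E$ denote any quantity bounded by $Ce^{-r/C}$. Fix an agent and omit its index. Consider $y=(u,\rho)$ with $|u|\le C$ and $r/C\le\rho\le Cr$.

By (A.1) and (A.2), the distance from $y$ to $z=(v,a)$ is $\rho-a+\mathcal E$. The unit vector toward $z$ is
$$
\big(2e^{-\rho}(v-u+\mathcal E),\;-1+\mathcal E\big).
$$
Multiply by the distance and average over $z$. With $\sigma=\rho-\bar a$ and $\bar v=\mathbb E[v]$, this gives
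$$
-\operatorname{grad}f(y)=\big(2e^{-\rho}[\sigma(\bar v-u)-c+\mathcal E],\;-\sigma+\mathcal E\big).\tag{B.6}
$$

Write the local iterates as $y_k=(u_k,\rho_k)$, and put $\sigma_k=\rho_k-\bar a$. By (B.6) and (A.2),
$$
\sigma_{k+1}=(1-\alpha)\sigma_k+\mathcal E,\qquad u_{k+1}=\bar v-\frac{c}{\sigma_k}+\mathcal E.
$$
By induction, the iterates stay in the range where (B.6) applies, and $\rho_k=q_kr+s_k\bar a+\mathcal E$. Substituting back, for $k\ge1$ we find
$$
\operatorname{grad}f(y_k)=\big(2e^{-\rho_k}(\alpha c+\mathcal E),\;\sigma_k+\mathcal E\big).
$$

The geodesic from $x$ to $y_k$ has length $L_k=s_k(r-\bar a)+\mathcal E$. By (A.2), its unit tangents at both ends are $(0,-1)+O(e^{-r})$. In the frame of (P5), parallel transport rotates one tangent into the other within the vertical plane containing the geodesic, and it fixes the orthogonal complement. Consequently,
$$
\mathcal T^\gamma_{y_k\to x}=\operatorname{diag}\big(\phi_\gamma(L_k)I_{d-1},\,1\big)+O(e^{-r}).
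$$
For $k\ge1$, the horizontal part of the transported gradient is therefore
$$
2\alpha(2s_kr)^\gamma e^{-w_{(k)}r}\big(e^{-(1-w_{(k)})\bar a}c+o(1)\big)+O(re^{-r}).
$$
For $k=0$, it is $O(re^{-r})$ by (B.6).

Since $\gamma<1$, the numbers $w_{(k)}$ decrease strictly, and the term $k=K-1$ dominates. Summing over the agents proves the formula. The last assertion follows because $\mathrm{Log}_xo$ is vertical and $\|\zeta^j\|\le Cr$. ∎

**Lemma B.5.** In case (E), for every nonzero $\lambda\ge0$, the set $\{\theta:\Gamma_\lambda(\theta)\ne0\}$ is open and has full measure.

We take $\Omega$ to be the intersection of these sets over the finitely many nonzero weight vectors.

*Proof.* Identify directions with points at infinity, and let $b_\theta$ be the Busemann function with $b_\theta(o)=0$. In the coordinates of (P5), the boundary point $\xi\in\mathbb R^{d-1}$ has
$$
b_\xi(v,a)=\log\big(e^{-a}(|\xi-v|^2+e^{2a})\big)-\log(1+|\xi|^2).
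$$
In coordinates adapted to $\theta$, the inverted variable $\xi'=\xi/|\xi|^2$ is a chart centered at $\theta$. In this chart,
$$
b=-a-2\langle\xi',v\rangle+O(|\xi'|^2).
$$
The gradient of $\operatorname{Var}_{\mathcal D_j}(b)$ at $\xi'=0$ is thus $4c_j$. Hence $\Gamma_\lambda$ has the same zeros as the real-analytic one-form
$$
\omega=\sum_j\lambda^j\exp\big((1-w)\mathbb E_{\mathcal D_j}[b_\theta]\big)\,\mathrm d_\theta\operatorname{Var}_{\mathcal D_j}(b_\theta).
$$
The sphere is connected, so it suffices to show that $\omega$ is not identically zero.

Discard the agents of weight zero and fix one coordinate system. Choose a unit vector $\mathbf e$ on which distinct horizontal coordinates of data points have distinct projections. Along $\xi=\tau\mathbf e$, put
$$
Q_z(\tau)=e^{-a}\big(|\tau\mathbf e-v|^2+e^{2a}\big)=e^{-a}\big((\tau-m_z)^2+\beta_z^2\big),\qquad\beta_z>0.
$$
Distinct data points have distinct pairs $(m_z,\beta_z)$. Up to a positive factor, $\omega(\partial_\tau)$ equals
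$$
G(\tau)=\sum_j\lambda^j\Big(\prod_zQ_z(\tau)^{(1-w)\mathcal D_j(\{z\})}\Big)\operatorname{Cov}_{z\sim\mathcal D_j}\Big(\log Q_z(\tau),\,\frac{Q_z'(\tau)}{Q_z(\tau)}\Big).
$$

Let $z_0$ minimize $\beta_z$. In the strip $|\operatorname{Im}\tau|<\beta_{z_0}$, every $Q_z$ has positive real part. With principal branches and the bilinear covariance, $G$ extends holomorphically to this strip.

Let $\tau=m_{z_0}+\mathrm i(\beta_{z_0}-\delta)$ and $\delta\downarrow0$. Then $Q_{z_0}(\tau)/\delta$ has a positive limit, and $Q_{z_0}'(\tau)/Q_{z_0}(\tau)\sim\mathrm i/\delta$. Every other $Q_z(\tau)$ has a limit with positive real part.

Put $\mu_j=\mathcal D_j(\{z_0\})<1$. If $\mu_j=0$, the $j$-th summand of $G$ stays bounded. Otherwise it equals
$$
\big(M_j+o(1)\big)\,\mathrm i\,\delta^{(1-w)\mu_j-1}\log\delta.
$$
Here $M_j$ is a positive multiple of $\mu_j(1-\mu_j)$ times a product of powers of the other limits. The exponents are nonnegative and sum to at most one, so $\operatorname{Re}M_j>0$.

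The summands with the smallest positive $\mu_j$ dominate, and their coefficients cannot cancel. Thus $G$ is unbounded in the strip. By the identity theorem, it does not vanish identically on the real line. ∎

**Lemma B.6.** In case (S), let $\mathcal T$ satisfy (3.4). For large $r$, uniformly in $\theta$ and in $\lambda\ne0$, inequality (B.5) holds with probability at least $1-1/r$.

The lemma applies to $\mathcal T^\gamma$, since $s/\sinh s\ge e^{-s}$.

*Proof.* Normalize the weights and choose $j$ with $\lambda^j\ge1/N$. Condition on all samples except one sample $z$ in the last mini-batch of agent $j$. This fixes $y=x_{K-1}^j$. By (B.2),
$$
L:=\operatorname{dist}(y,o)=q_{K-1}r+O(\log r),\qquad \operatorname{dist}(x,y)=s_{K-1}r+O(\log r).
$$

Put $h=L/\sinh L\le1$. Seen from $y$, the ball $\mathbb B(o,D)$ has angular radius $\arcsin(\sinh D/\sinh L)$. Thus $\mathrm{Log}_yz$ lies in a box with one side of length $C$ and $d-1$ sides of length $Ch$. The Jacobian of $\mathrm{Exp}_y$ at $\xi$ is $(\sinh\|\xi\|/\|\xi\|)^{d-1}$, so $\mathrm{Log}_yz$ has density at most $Ch^{1-d}$.

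A slab of width $\delta$ meets the box in volume at most $C\delta h^{d-2}$. Its probability is therefore at most $C\delta/h\le C\delta e^L$.

Let $\mathbf e$ be a unit vector at $x$ orthogonal to $\mathrm{Log}_xo$, and put $\bar\zeta=\sum_i\lambda^i\zeta^i$. Conditionally,
$$
\langle\mathbf e,\bar\zeta\rangle=\text{constant}-\frac{\lambda^j}{B}\big\langle\mathcal T_{y\to x}^*\mathbf e,\,\mathrm{Log}_yz\big\rangle.
$$
By (3.4), $\|\mathcal T_{y\to x}^*\mathbf e\|\ge\Upsilon^{-1}e^{-\gamma\operatorname{dist}(x,y)}$. Hence, for some constant $C_1$,
$$
\mathbb P\big\{|\langle\mathbf e,\bar\zeta\rangle|\le\delta\big\}\le C\delta\,e^{L+\gamma\operatorname{dist}(x,y)}\le\delta\,r^{C_1}e^{wr}.
$$
Take $\delta=r^{-C_1-1}e^{-wr}$ and use $\|\bar\zeta\|\le Cr$. ∎

**Lemma B.7.** Suppose that (B.5) holds and $r$ is large. Let $x'$ be the next iterate and $r'=\operatorname{dist}(x',o)$.

(a) For any global step size, $r'\ge(1-w)r-C\log r$. The angle at $o$ between $x$ and $x'$ is at most $4e^{-(1-w)r/2}$.

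(b) For $\mathcal T^\gamma$ and $\ell$ in a bounded set, $r'=\Lambda r+O(\log r)$.

*Proof.* (a) The complete geodesic followed by the server lies at distance $r^\circ$ from $o$, where $\sinh r^\circ=\sinh r\sin\psi$. Thus $r'\ge r^\circ\ge(1-w)r-C\log r$. The whole geodesic subtends the angle $4\arctan(e^{-r^\circ})$ at $o$.

(b) The upper bound is (3.1). By (B.3), the length of the server's step is $L=\ell r+O(\log r)$. If $\ell\le w$, the lower bound follows from $r'\ge r-L$. If $\ell>w$, use the hyperbolic law of cosines:
$$
\cosh r'=\cosh(r-L)+2\sinh r\,\sinh L\,\sin^2(\psi/2).
$$
Together with (B.5), it gives $r'\ge r+L-2wr-C\log r$. ∎

### B.5 Proofs of Theorem 3.3 and Corollary 3.1

*Proof of Theorem 3.3.* For Item 1, we use the standard argument for random affine recursions [Kes73]. Choose $\epsilon>0$ so that $\Lambda_t'=\Lambda_t+\epsilon$ satisfies $\mathbb E[\log\Lambda_t']<0$. By (3.1), $r_{t+1}\le\Lambda_t'r_t+C$. Hence
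$$
r_{t+1}\le r_1\prod_{s\le t}\Lambda_s'+C\sum_{s=1}^t\prod_{s<i\le t}\Lambda_i'.
$$
The first term tends to zero almost surely. After reversing time, the sum has the law of a partial sum of $\sum_{s\ge0}\prod_{i\le s}\Lambda_i'$. This series converges almost surely by the strong law of large numbers, which proves Item 1.

For Item 2, put $\Pi_t=\prod_{s<t}\Lambda_s$. By the strong law, $t^{-1}\log\Pi_t\to\chi$ almost surely. Therefore the event
$$
\mathcal A_\kappa=\{\Pi_t\ge\kappa e^{\chi t/2}\text{ for all }t\}
$$
has probability tending to one as $\kappa\downarrow0$. Fix $\kappa$ and set $b_t=\frac12\kappa r_1e^{\chi t/2}$. Choose a compact neighborhood $\Omega_0\subset\Omega$ of $\theta$.

Call round $t$ *exceptional* if $r_t\ge b_t$, the direction of $x_t$ lies in $\Omega_0$, $\lambda_t\ne0$, and (B.5) fails. For large $r_1$, Lemma B.4 excludes such rounds in case (E). In case (S), Lemma B.6 bounds the probability that one occurs by $\sum_t1/b_t$, which tends to zero as $r_1\to\infty$.

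Suppose that $\mathcal A_\kappa$ occurs and no round is exceptional. Assume inductively that, for all $s\le t$, we have $r_s\ge b_s$ and the direction of $x_s$ lies in $\Omega_0$. This holds for $t=1$. Since $\Lambda_s\ge1-w>0$, Lemma B.7 gives
$$
r_{s+1}=\Lambda_sr_s\Big(1+O\Big(\frac{\log b_s}{b_s}\Big)\Big),
$$
and the direction changes by at most $4e^{-(1-w)b_s/2}$. Both statements are trivial when $\lambda_s=0$.

The sums of these errors over all $s\ge1$ tend to zero as $r_1\to\infty$. For large $r_1$, the direction of $x_{t+1}$ therefore lies in $\Omega_0$, and
$$
\frac12\le\frac{r_{t+1}}{r_1\Pi_{t+1}}\le2.
$$
In particular, $r_{t+1}\ge b_{t+1}$. This closes the induction and gives (3.3). Let $r_1\to\infty$ and then $\kappa\downarrow0$. ∎

*Proof of Corollary 3.1.* Item 1 follows from Theorem 3.1.

For Item 2, place two data points and $x_1$ in the totally geodesic plane given by (P4). Rescale its curvature to $-1$ and apply Theorem 3.3 in case (E). The weights play no role because the agents are identical, and $\chi=\log(1+\ell-2w)>0$.

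For Item 3, $\gamma\ge1/2$ implies $\ell<1\le2w$. If $\gamma<1/2$, fix $\alpha$ and let $K\to\infty$. Then $\ell\to1$ and $2w\to2\gamma<1$, so Item 2 applies for large $K$. ∎

### B.6 Proof of Theorem 3.4

For Item 1, $\Lambda=1-w$. Fix $\epsilon\in(0,w)$. By (3.1), $r_{t+1}\le(1-w+\epsilon)r_t$ whenever $r_t$ exceeds a radius that is independent of $r_1$. Once the iterate is within that radius, (3.2) brings it into $\mathbb B(o,2R)$ in a bounded number of rounds. Thus
$$
T\le\frac{\log r_1}{-\log(1-w+\epsilon)}+O_\epsilon(1).
$$
Letting $\epsilon\downarrow0$ proves Item 1.

For Items 2 and 3, fix $\epsilon\in(0,1-w)$ and put $b_t=(1-w-\epsilon)^{t-1}r_1$. Consider only the indices $t$ with $b_t\ge\log r_1$. Over these indices,
$$
\sum_t\frac1{b_t}\to0,\qquad \sum_te^{-(1-w)b_t/2}\to0\qquad(r_1\to\infty).
$$

Define exceptional rounds as in Appendix B.5. By Lemmas B.4 and B.6, the probability that one occurs tends to zero. In case (S), this uses only (3.4).

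If no round is exceptional, Lemma B.7(a) shows inductively that the direction stays in $\Omega_0$ and that
$$
r_{t+1}\ge(1-w-\epsilon)r_t\ge b_{t+1}.
$$
That lemma bounds every point of the server's geodesic, so the conclusion holds however the global step size is chosen. For large $r_1$, we have $\log r_1>2R$, and therefore
$$
T\ge\frac{\log r_1-\log\log r_1}{-\log(1-w-\epsilon)}.
$$
Taking $\epsilon$ small enough gives $T\ge(1-\delta)T_*$ with probability tending to one. ∎
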